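# A short proof for h-hop independently submodular maximization with curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing at most $K$ connected nodes of a graph to maximize a normalized, integer-valued, monotone submodular function that is $h$-hop independent and has curvature $\alpha$. Lv, Wu, Xu and Yang gave the ratio $\frac{1-e^{-\alpha}}{(2h+3)\alpha}$ for an algorithm that combines greedy profits with a 2-approximation for the quota Steiner tree problem. We give a short proof that uses neither the Conforti–Cornuéjols theorem nor the tree decomposition lemma on which their analysis relies. It yields the stronger ratio $\frac{1-\alpha/e}{2h+2}$ for all $K,h\ge1$.

**Keywords:** Submodular maximization; Connectivity; Curvature; Approximation algorithms

## 1. Introduction

A fleet of unmanned aerial vehicles over a disaster area must serve many users while remaining a connected network. Sensors in a factory face the same requirement. In both settings coverage has diminishing returns, and devices that are many hops apart serve different users. The $h$-hop independently submodular maximization problem of Xu et al. [1] captures these two features.

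Lv, Wu, Xu and Yang [2, Theorem 4] obtained the ratio $\frac{1-e^{-\alpha}}{(2h+3)\alpha}$ for objectives of curvature $\alpha$. Their proof, the only earlier one we know for this bound, has three main steps. It derives $K$ curvature-weighted inequalities that record where the greedy sequence meets the optimum. It solves this system by a theorem of Conforti and Cornuéjols [3, Theorem 5.4]. It then builds a tree on up to $(K-1)h+1$ nodes and splits it by a decomposition lemma from [1]. We show that all three steps can be avoided.

### 1.1. Main contributions

- We prove the theorem of [2] by one pigeonhole argument and the ordinary greedy recurrence. The recurrence does not involve curvature, which serves only to bound its initial value. The only outside result used is the guarantee of the subroutine that the algorithm calls.
- The same proof gives the larger ratio $\frac{1-\alpha/e}{2h+2}$ in the model of [2], with no assumption relating $K$ to $h$.

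Section 2 discusses earlier work and Section 3 states the problem. Section 4 contains the algorithm and the whole proof. Section 5 evaluates the bound for sensor placement, and Section 6 concludes.

## 2. Related works

Under a cardinality constraint, the greedy algorithm has ratio $1-1/e$ by the recurrence of Nemhauser, Wolsey and Fisher [4]. Conforti and Cornuéjols [3] refined this to $(1-e^{-\alpha})/\alpha$. Sviridenko, Vondrák and Ward [5] reached $1-\alpha/e-\varepsilon$ under a matroid constraint, with algorithms that lose the fraction $1/e$ only on the nonlinear part of the objective. Our Lemma 2 follows the same accounting.

Khuller, Purohit and Sarpatwar [6] introduced the combination of greedy profits and quota Steiner trees for budgeted connected domination. They also ran the greedy recurrence on the nodes near an optimal solution, and Lemma 2 adapts that argument. Lamprou, Sigalas and Zissimopoulos [7] refined their tree decomposition. Xu et al. [1] obtained $\frac{1-1/e}{2h+3}$ for $h$-hop independent functions.

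Wang et al. [8] later obtained $\frac{1-1/e}{2h+2}$ through a new upper bound and a graph decomposition. Their stated ratio does not involve curvature. Our comparison with [8] rests on its abstract, and we claim no priority for the denominator $2h+2$ or for the counting that produces it.

Splitting the optimum first and competing against one piece is a known strategy for general connected submodular maximization; see Kuo, Lin and Tsai [9] and, for a recent development, Cervenjak et al. [10]. Cutting a tour into equal lengths is a classical device in routing [11]. Lemma 1 uses both ideas.

## 3. Problem formulation

### 3.1. System model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, and let $K,h\ge1$ be integers. Write $d(A,B)$ for the least number of hops between a node of $A$ and a node of $B$. For a function $f:2^V\to\mathbb Z_{\ge0}$, write $f(v)=f(\{v\})$ and $f(v\mid A)=f(A\cup\{v\})-f(A)$. We assume the following.

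- **Normalization and monotonicity:** $f(\emptyset)=0$, and $f(A)\le f(B)$ for $A\subseteq B$.
- **Submodularity:** $f(v\mid A)\ge f(v\mid B)$ for $A\subseteq B$ and $v\notin B$.
- **$h$-hop independence:** $f(A\cup B)=f(A)+f(B)$ whenever $d(A,B)\ge h$.

The first two properties make $f$ subadditive: $f(A\cup B)\le f(A)+f(B)$. The **curvature** of $f$ is the least $\alpha\in[0,1]$ such that
$$f(v\mid V\setminus\{v\})\ge(1-\alpha)f(v)\qquad\text{for all }v\in V.$$

The problem is to maximize $f(A)$ subject to $|A|\le K$ and $G[A]$ being connected. We fix a nonempty optimal solution $L$ and put $\mathrm{OPT}=f(L)$. A set function applied to a tree is applied to its node set. At $\alpha=0$, the expression $(1-e^{-\alpha})/\alpha$ is read as $1$.

### 3.2. Quota Steiner tree (QST) problem

Given profits $p:V\to\mathbb Z_{\ge0}$, put $p(A)=\sum_{v\in A}p(v)$. For a quota $q\le p(V)$, the QST problem with unit edge costs asks for a tree $T$ in $G$ with $p(T)\ge q$ and as few edges as possible.

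The reduction of Johnson, Minkoff and Phillips [12], applied to Garg's algorithm [13], gives a polynomial-time 2-approximation; see also [6, Theorem 2.1]. We denote its output by $\mathrm{QST}(p,q)$. This tree has profit at least $q$ and at most twice the minimum number of edges.

### 3.3. Application scenarios of h-hop independence

Suppose that $f(A)$ counts the users covered by $A$. If any two nodes covering a common user are fewer than $h$ hops apart, then $f$ is $h$-hop independent. For example, budgeted connected domination has $h=3$. Additive node prizes give $h=1$ and $\alpha=0$.

## 4. Approximation algorithm

### 4.1. Basic idea

The subroutine can double the number of edges, so we need to exhibit a profitable tree with fewer than $K/2$ edges. We first choose a valuable set $S\subseteq L$ on a short walk, leaving room for $|S|-1$ paths of length $h-1$.

The greedy profits of $S$ itself fall short of $f(S)$ by at most $\alpha f(S)$. We use the reserved paths to reach nearby nodes, whose profits reduce this shortfall by a factor of $e$. The resulting tree is already small enough.

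### 4.2. Approximation algorithm

The two procedures below are those of [2]. We start the binary search from a slightly wider interval and store only trees that respect the budget. Remark 4 covers the initialization printed in [2].

**Algorithm 1: Greedy profits from a starting node $r$**

1. Set $P\leftarrow\{r\}$ and $p_r(r)\leftarrow f(r)$.
2. While $P\ne V$, choose $v\notin P$ maximizing $f(v\mid P)$, set $p_r(v)\leftarrow f(v\mid P)$, and add $v$ to $P$.

**Algorithm 2: Connected maximization**

1. For each $r\in V$:
   - Compute $p_r$ by Algorithm 1.
   - Set $T_r\leftarrow\{r\}$, $\mathit{left}\leftarrow0$ and $\mathit{right}\leftarrow f(V)+1$.
   - While $\mathit{left}+1<\mathit{right}$:
     - Set $q\leftarrow\lfloor(\mathit{left}+\mathit{right})/2\rfloor$ and $T\leftarrow\mathrm{QST}(p_r,q)$.
     - If $T$ has fewer than $K$ edges, set $T_r\leftarrow T$ and $\mathit{left}\leftarrow q$. Otherwise set $\mathit{right}\leftarrow q$.
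2. Return a tree $T_A$ of largest $f$-value among the trees $T_r$.

Since $p_r(V)=f(V)$, every tested quota is attainable. The algorithm makes $O(n^3)$ evaluations of $f$ and $O(n\log(f(V)+2))$ calls to QST.

### 4.3. Algorithm analysis

**Lemma 1.** *There are a nonempty set $S\subseteq L$ and a walk with $\ell$ edges that visits every node of $S$, such that*
$$f(S)\ge\frac{\mathrm{OPT}}{2h+2}\qquad\text{and}\qquad \ell+(h-1)(|S|-1)<\frac K2 .$$

**Proof.** A depth-first walk around a spanning tree of $G[L]$ takes at most $2(K-1)$ steps. List the nodes of $L$ as $u_0,u_1,\dots,u_{|L|-1}$ in order of first visit, and suppose that $u_i$ is first reached after $t_i$ steps. The numbers
$$x_i=t_i+(h-1)i$$
increase with $i$ and lie in $[0,(h+1)K)$.

Cut this range into $2h+2$ half-open intervals of length $K/2$, and group the nodes $u_i$ by the interval containing $x_i$. By subadditivity, some nonempty group $S=\{u_a,\dots,u_b\}$ has $f(S)\ge \mathrm{OPT}/(2h+2)$. The part of the walk from time $t_a$ to time $t_b$ visits all of $S$. Its length $\ell=t_b-t_a$ satisfies
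$$\ell+(h-1)(|S|-1)=x_b-x_a<K/2.\qquad\blacksquare$$

Next fix any starting node $r$ and write $p=p_r$. Order $V$ as Algorithm 1 selects it, and let $P_v$ be the set of nodes preceding $v$. For $v\in A\subseteq V$, curvature and submodularity give
$$(1-\alpha)f(v)\le p(v)=f(v\mid P_v)\le f(v\mid A\cap P_v).$$
Sum over $v\in A$. The right side telescopes, and subadditivity bounds the left side, so
$$(1-\alpha)f(A)\le p(A)\le f(A). \tag{1}$$
For a prefix $P$ of the order, telescoping gives $p(P)=f(P)$.

**Lemma 2.** *Let $S\subseteq V$ contain $r$, and put $m=|S|-1$. There is a set $W$ of at most $m$ nodes, each within $h-1$ hops of $S$, such that*
$$p(S\cup W)\ge(1-\alpha/e)f(S).$$

**Proof.** If $m=0$, then $p(S)=f(S)$ and we take $W=\emptyset$. Assume $m\ge1$, and let $B$ be the set of nodes outside $S$ that are within $h-1$ hops of $S$.

For a prefix $P$, put $F=P\setminus(S\cup B)$. Every node of $F$ is at least $h$ hops from $S$. Applying (1), independence, monotonicity and submodularity in turn, we get
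$$f(S)+p(F)\le f(S)+f(F)=f(S\cup F)\le f(S\cup P)\le f(P)+\sum_{v\in S\setminus P}f(v\mid P).$$
Since $f(P)=p(P)\le p(F)+p(S)+p(P\cap B)$, it follows that
$$f(S)-p(S)-p(P\cap B)\le\sum_{v\in S\setminus P}f(v\mid P). \tag{2}$$

If $|B|\le m$, take $W=B$. Then (2) with $P=V$ gives $p(S\cup W)\ge f(S)$.

Otherwise, let $W$ consist of the first $m$ nodes $w_1,\dots,w_m$ of $B$ in the greedy order, and define the shortfalls
$$R_i=f(S)-p(S\cup\{w_1,\dots,w_i\}),\qquad 0\le i\le m.$$
For $1\le i\le m$, apply (2) to $P=P_{w_i}$. The left side is $R_{i-1}$. The sum on the right has at most $m$ terms because $r\in P$, and each term is at most $p(w_i)$ by the greedy choice. Hence $R_{i-1}\le m\,p(w_i)$, and
$$R_i=R_{i-1}-p(w_i)\le(1-1/m)R_{i-1}.$$
By (1), $0\le R_0\le\alpha f(S)$. Therefore
$$f(S)-p(S\cup W)=R_m\le(1-1/m)^mR_0\le\frac{\alpha}{e}f(S).\qquad\blacksquare$$

**Theorem 3.** *Under the assumptions of Section 3.1, Algorithm 2 returns a tree $T_A$ with at most $K$ nodes and*
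$$f(T_A)\ \ge\ \frac{1-\alpha/e}{2h+2}\,\mathrm{OPT}\ \ge\ \frac{1-e^{-\alpha}}{(2h+3)\alpha}\,\mathrm{OPT}.$$

**Proof.** Every stored tree has fewer than $K$ edges, so $T_A$ has at most $K$ nodes.

Take $S$ and its walk from Lemma 1. Choose any $r\in S$ and take $W$ from Lemma 2. Join each node of $W$ to $S$ by a shortest path. The walk and these paths form a connected graph with at most $\ell+(h-1)(|S|-1)<K/2$ edges. A spanning tree $T^*$ of this graph has profit
$$q^*:=p_r(T^*)\ge p_r(S\cup W)\ge\frac{1-\alpha/e}{2h+2}\,\mathrm{OPT}.$$

Consider the iteration for $r$. For each quota $q\le q^*$, the tree $\mathrm{QST}(p_r,q)$ has at most $2|E(T^*)|<K$ edges and is accepted. Thus the inequality $\mathit{right}>q^*$, which holds initially, holds throughout. At termination $\mathit{left}=\mathit{right}-1\ge q^*$, and (1) gives
$$f(T_A)\ge f(T_r)\ge p_r(T_r)\ge\mathit{left}\ge q^*.$$
This proves the first inequality.

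For the second, the function $(1-e^{-\alpha})/\alpha=\int_0^1e^{-\alpha t}\,dt$ is convex in $\alpha$. It equals $1$ at $\alpha=0$ and $1-1/e$ at $\alpha=1$, so on $[0,1]$ it is at most the chord $1-\alpha/e$. $\blacksquare$

**Remark 4.** The proof also applies if the QST subroutine is a 2-approximation among trees containing $r$, because $T^*$ contains $r$.

The pseudocode in [2] starts from $\mathit{left}=\max_vf(v)$ and $\mathit{right}=f(V)$, and takes $T_r=\mathrm{QST}(p_r,\mathit{left})$ after the search. The bound on $f(T_A)$ holds for that version too. If $\mathit{right}$ ever decreases in the iteration for our node $r$, then it ends above $q^*$, and $\mathit{left}\ge q^*$ as before. Otherwise, by integrality, the search ends with
$$\mathit{left}\ge\max\{f(V)-1,\ \max_vf(v)\}\ge f(V)/2\ge\mathrm{OPT}/2,$$
which also suffices. We start from $\mathit{left}=0$ because the printed initial quota is never tested against the budget.

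## 5. Application to connected sensor placement

The sensor placement application in [2] has $h=4$. For such instances, Theorem 3 raises the guarantee from $\frac{1-e^{-\alpha}}{11\alpha}$ to $\frac{1-\alpha/e}{10}$. The table evaluates these two worst-case bounds. Our contribution concerns the analysis, so we report no experiments.

| Curvature $\alpha$ | Bound of [2] | Theorem 3 |
|---|---|---|
| 0.2 | 0.0824 | 0.0926 |
| 0.5 | 0.0715 | 0.0816 |
| 1 | 0.0575 | 0.0632 |

## 6. Conclusion

Two choices shorten the proof of the theorem of Lv et al. Cutting the optimum before attaching any paths replaces the tree decomposition by a partition of an interval. Counting the profit of the chosen piece before running the greedy recurrence reduces the role of curvature to the single bound $R_0\le\alpha f(S)$. Together they give the ratio $\frac{1-\alpha/e}{2h+2}$ for every instance of the model in Section 3.1.

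## References

[1] W. Xu, H. Xie, C. Wang, W. Liang, X. Jia, Z. Xu, P. Zhou, W. Wu, X. Chen, An approximation algorithm for the h-hop independently submodular maximization problem and its applications, IEEE/ACM Trans. Netw. 31 (3) (2023).

[2] Y. Lv, C. Wu, D. Xu, R. Yang, H-hop independently submodular maximization problem with curvature, High-Confidence Comput. 4 (2024) 100208.

[3] M. Conforti, G. Cornuéjols, Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem, Discrete Appl. Math. 7 (3) (1984) 251–274.

[4] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions—I, Math. Program. 14 (1978) 265–294.

[5] M. Sviridenko, J. Vondrák, J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, Math. Oper. Res. 42 (4) (2017) 1197–1218.

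[6] S. Khuller, M. Purohit, K.K. Sarpatwar, Analyzing the optimal neighborhood: Algorithms for budgeted and partial connected dominating set problems, in: Proc. SODA, 2014, pp. 1702–1713. arXiv:1311.2309.

[7] I. Lamprou, I. Sigalas, V. Zissimopoulos, Improved budgeted connected domination and budgeted edge-vertex domination, arXiv:1907.06576.

[8] Z. Wang, J. Li, H. Xue, W. Xu, W. Liang, Z. Xu, J. Peng, P. Zhou, X. Jia, S.K. Das, Approximation algorithm and applications for connected submodular function maximization problems, IEEE Trans. Netw. 33 (1) (2025).

[9] T.-W. Kuo, K.C.-J. Lin, M.-J. Tsai, Maximizing submodular set function with connectivity constraint: Theory and application to networks, IEEE/ACM Trans. Netw. 23 (2) (2015) 533–546.

[10] P. Cervenjak, J. Gan, N. Kakimura, S.W. Umboh, A. Wirth, A radius-sensitive approximation algorithm for connected submodular maximization, in: Proc. AAMAS, 2026. arXiv:2605.30053.

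[11] G.N. Frederickson, M.S. Hecht, C.E. Kim, Approximation algorithms for some routing problems, SIAM J. Comput. 7 (2) (1978) 178–193.

[12] D.S. Johnson, M. Minkoff, S. Phillips, The prize collecting Steiner tree problem: Theory and practice, in: Proc. SODA, 2000, pp. 760–769.

[13] N. Garg, Saving an epsilon: A 2-approximation for the k-MST problem in graphs, in: Proc. STOC, 2005, pp. 396–402.
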